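\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem*{prob}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{Periodic Planar Maps: An Approximation Scheme for\\ Single-Agent Foremost Coverage at Every Fixed Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Dynamic Map Visitation Problem (DMVP), every vertex of a time-varying graph must be visited as early as possible. Aaron, Krizanc and Meyerson used DMVP on restricted trees to separate recurrent, time-bounded and periodic dynamics, and noted that on planar graphs the problem is NP-hard in all three classes. We ask whether periodicity still helps on planar graphs when approximate solutions are accepted, and we show that it does. For a single agent, unit crossing times, period $p$ and a planar underlying graph on $n$ vertices, a deterministic algorithm finds a $(1+\varepsilon)$-approximation in time $f(p,\varepsilon)\,n^{O(1)}$. The same holds on every fixed orientable surface. The guarantees known before grow linearly with $p$. Our function $f$ is very large, and no such function is polynomial in $p$ unless $\mathrm{P}=\mathrm{NP}$. The main tool is a way of folding the face potentials of several relaxed solutions into one bounded potential.
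\end{abstract}

\section{Introduction}

Road networks, floor plans and warehouse grids are planar or close to it. The changes that an inspecting robot meets in such places, from traffic signals, gates or patrols, often repeat on a short cycle. It is natural to hope that these two kinds of structure together allow nearly optimal routes to be planned. In this paper we prove that they do.

The setting is the \emph{Dynamic Map Visitation Problem} (DMVP) of Aaron, Krizanc and Meyerson \cite{AKM}, who studied it in three classes of time-varying graphs (TVGs). In $\mathcal{R}$, where edges merely recur, DMVP is inapproximable even on stars. In $\mathcal{B}$, where edges recur within $\Delta$ steps, the best possible ratio on trees is $\Delta$. In $\mathcal{P}$, where edges have period $p$, they solve it exactly on spiders for fixed $p$ and on trees for $p=2$. Exact algorithms cannot carry this separation to planar graphs, where DMVP is NP-hard already for $p=1$. There, the guarantee of \cite{AKM} for $\mathcal{P}$ is the ratio $2p$ inherited from $\mathcal{B}$, which makes no use of periodicity. Is a planar map with period $p$ any easier to cover than one whose edges just recur within $p$ steps?

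We have not found this question in the literature, which mostly calls the problem \emph{temporal exploration} \cite{MS}. There are hardness results for always-connected graphs \cite{EHK} and stars \cite{AMS}, and exact algorithms for graphs with few vertices of degree other than two \cite{Chain}. For periodic graphs, Bellitto et al.\ \cite{BCE} study feasibility when waiting is forbidden, and Adamson \cite{Adamson} bounds the worst-case exploration time by spanning tree traversals.

The closest algorithmic results concern static graphs. The travelling salesman problem has approximation schemes on undirected planar graphs \cite{GKP,Klein}. They contract a cheap set of edges, solve what remains, and restore each contracted edge at the price of a constant number of traversals. This last step fails in $\mathcal{P}$. For $p\geq3$ a corridor can be fast in one direction and slow in the other, and good journeys may have to cross one edge arbitrarily often (Theorem~\ref{repeat}). For asymmetric costs, constant factors are known on planar and nearly embeddable digraphs \cite{OS,MSS}. But DMVP is not a tour problem in a planar digraph. Its states are pairs of a vertex and a time modulo $p$, and only one state of each vertex need be visited. Moreover, the graph of states can have arbitrarily large clique minors: over an always-present grid with $p=2$, it consists of two grids joined by a matching.

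\subsection{Definitions and TVG Concepts}

We follow the model of \cite{AKM}, which is based on \cite{CFQS}.

\begin{definition}
A TVG consists of a connected simple undirected \emph{underlying graph} $G=(V,E)$ and, for each time in $\mathbb{N}$, a set of edges \emph{present} at that time. In each step of a \emph{journey}, the agent either waits or crosses one present edge. The \emph{length} of a journey is its number of steps, waiting included.
\end{definition}

\begin{definition}
A TVG is in $\mathcal{R}$ if every edge is present infinitely often. It is in $\mathcal{B}$, with bound $\Delta$, if every edge is present at least once in any $\Delta$ consecutive steps. It is in $\mathcal{P}$, with period $p$, if it is in $\mathcal{R}$ and presence depends only on the time modulo $p$.
\end{definition}

\begin{prob}[DMVP for a single agent]
Given a TVG and a vertex $s$, find a journey of minimum length that starts at $s$ at time $0$ and visits every vertex.
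\end{prob}

We call such journeys \emph{covering}, and write $\OPT$ for the minimum length, $n=|V|\geq2$ and $m=|E|$. A TVG in $\mathcal{P}$ is given by its first $p$ snapshots. Throughout, DMVP means the single-agent problem.

\subsection{Main Results}

Our main result (Theorem~\ref{main}) is that DMVP in $\mathcal{P}$ on planar graphs can be $(1+\varepsilon)$-approximated deterministically in time $f(p,\varepsilon)\,n^{O(1)}$. The exponent of $n$ is an absolute constant, and there is no restriction on degrees or on the timetable. The function $f$ is a tower of exponentials, so the result classifies the problem rather than giving a practical method. It extends to every fixed orientable genus (Theorem~\ref{genus}). As Table~\ref{results} shows, the three classes are therefore separated over all planar graphs.

\begin{table}[h]
\centering
\caption{Single-agent DMVP on planar graphs, assuming $\mathrm{P}\neq\mathrm{NP}$\label{results}}
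\medskip
\begin{tabular}{|c|c|c|}
\hline
TVG class & lower bound & polynomial-time ratio\\\hline
$\mathcal{R}$ & no approximation \cite{AKM} & none\\\hline
$\mathcal{B}$, $\Delta\geq2$ & no ratio below $\Delta$ \cite{AKM} & $(1+\varepsilon)\Delta$ (Cor.~\ref{bounded})\\\hline
$\mathcal{P}$, $p$ in the input & no constant ratio (Thm.~\ref{input}) & $(1+\varepsilon)p$ (Cor.~\ref{bounded})\\\hline
$\mathcal{P}$, $p$ fixed & no exact algorithm \cite{AKM} & $1+\varepsilon$ (Thm.~\ref{main})\\\hline
\end{tabular}
\end{table}

The algorithm views a journey as a flow. It optimizes over \emph{distributions} of flows that are conserved modulo a constant $Q$ in each sample, and exactly only on average. Planarity makes this relaxation tractable once a few edges are exempted from the modular constraints. To round it, we describe each sample by a potential on the faces, and fold the potentials of several samples into one bounded potential. The resulting flow is close to one of the samples near most vertices, and stays within $O(Q)$ of the average on the exempted edges.

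Several ingredients are standard: face potentials \cite{KNK}, planar separators \cite{LT}, Baker's layering \cite{Baker}, linear programs over tree decompositions \cite{WJ}, and the rounding of basic solutions. The folding step was suggested by the laminates of the calculus of variations \cite{Dac}, in which a function alternates between several gradients while staying close to their average.

Section~\ref{prelim} sets up flows and a decomposition of the map. Section~\ref{lower} gives two lower bounds, Section~\ref{upper} the scheme, and Section~\ref{open} some open problems.

\section{Preliminaries}
\label{prelim}

Fix an instance with period $p$. Traversing a spanning tree shows that $n-1\leq\OPT\leq2pm$. If $G$ is planar, then also $m\leq3\,\OPT$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\chi$ for unit vectors, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

The \emph{state graph} has node set $V\times\Z_p$ and arc set $A$. It has a \emph{waiting arc} $(v,i)\to(v,i+1)$ for every state, and a \emph{moving arc} $(v,i)\to(v',i+1)$ whenever $vv'$ is present at time $i$. Journeys are walks from $(s,0)$. Assign each moving arc to its edge, and the waiting arcs of $v$ to one arbitrary edge at $v$. This partitions $A$ into sets $A_e$ with $|A_e|\leq4p$.

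For $x\in\Real^A$, let $\partial x$ be outflow minus inflow at each state, and let $\partial_vx$ be its restriction to the states of $v$. Define the \emph{loads}
\[
\ell_e(x)=\sum_{a\in A_e}x(a),\qquad \ell_v(x)=\sum_{e\ni v}\ell_e(x).
\]
Orient $E$ arbitrarily. Let $\net_e(x)$ be the flow on the forward moving arcs of $e$ minus the flow on the backward ones. If $x\geq0$, then $|\net_e(x)|\leq\ell_e(x)$, every entry of $\partial_vx$ has absolute value at most $\ell_v(x)$, and $\|\partial_vx\|\leq2\ell_v(x)$.

For $r\in\Real^E$, let $\dv r$ be outflow minus inflow at each vertex of $G$. The entries of $\partial_vx$ sum to $(\dv\net x)(v)$. We will guess the final state $(t,\tau)$ of the journey, and we put $b=\chi_{(s,0)}-\chi_{(t,\tau)}$.

\begin{definition}
A vector $z\in\Real_{\geq0}^A$ \emph{anchors} a vertex $v$ to a set $R\subseteq V$ if there is a directed path, possibly of length zero, from a state of $v$ to a state of a vertex of $R$, all of whose arcs have $z>0$.
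\end{definition}

Our first lemma is where periodicity pays off: every local defect of a flow can be mended in $O(p)$ steps.

\begin{lemma}[Repair lemma]
\label{repair}
Let $z\in\Z_{\geq0}^A$ anchor every vertex to a set $R\supseteq\{s,t\}$. Suppose $w\in\Real^A$ and $r\in\Real^E$ satisfy $w\geq z$ and $\dv(\net w+r)=\chi_s-\chi_t$. Then one can compute, in time polynomial in $n$, $p$ and $\|z\|$, a covering journey of length at most
\[
\|w\|+p\bigl(\|r\|+\|\partial w-b\|+3|R|\bigr).
\]
\end{lemma}
\begin{proof}
For each edge $e$, add $|r(e)|$ to $w$ on a moving arc of $e$, in the direction given by the sign of $r(e)$. Call the result $w'$. The vector $\beta=\partial w'-b$ sums to zero over the states of each vertex, and $\|\beta\|\leq\|\partial w-b\|+2\|r\|$. Cancel $\beta$ by sending a total of $\|\beta\|/2$ units along paths of at most $p-1$ waiting arcs. This gives a flow $x\geq z$ with $\partial x=b$ and
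\[
\|x\|\leq\|w\|+p\|r\|+p\|\partial w-b\|.
\]
Since $z$ and $b$ are integral, a minimum cost flow computation finds an integral $x$ with these properties.

Add the cycle of $p$ waiting arcs at each vertex of $R$. Keep the weak components of the support that contain such a cycle. There are at most $|R|$ of them. The other components contain neither $(s,0)$ nor $(t,\tau)$, so deleting them preserves $\partial x=b$. By anchoring, each vertex has a state in a kept component. Choose one such component as its \emph{home}. Every kept component is the home of a vertex of $R$.

As $G$ is connected, some set of at most $|R|-1$ edges of $G$ links the homes into a tree. For each such edge $vv'$, add a closed walk that crosses from $v$ to $v'$, waits $p-1$ steps, crosses back, and waits $p-1$ steps. It has $2p$ arcs and contains all states of $v$ and $v'$. The support is now weakly connected and $\partial x=b$, so there is an Euler trail from $(s,0)$ to $(t,\tau)$. This is the required journey.
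\end{proof}

Now fix a plane embedding of $G$, and let $e^+$ and $e^-$ be the faces to the left and right of $e$. For a function $u$ on the faces, put $\nabla u(e)=u(e^+)-u(e^-)$. Then $\dv\nabla u=0$. Conversely, every integral $r$ with $\dv r=0$ equals $\nabla u$ for an integral $u$ (see \cite{KNK}).

We use two facts about planar graphs. First, there is a constant $c\geq1$ such that, for all $k$, one can remove at most $c\nu/\sqrt{k}$ vertices from a $\nu$-vertex planar graph, in polynomial time, and leave components of at most $k$ vertices \cite{LT}. Second, any $q$ consecutive breadth-first levels of a planar graph induce a graph of treewidth $O(q)$ \cite{Baker,Bod98}. Tree decompositions of bounded width can be found in linear time \cite{Bod96}.

A \emph{site} is a vertex or a face. Its \emph{degree} is the number of edges incident with it.

\begin{lemma}
\label{decomp}
For every rational $\eta\in(0,1]$ there is a computable integer $B(\eta)$ with the following property. In time $f(\eta)n^{O(1)}$ one can find an integer $k\leq B(\eta)$, a set $F\subseteq E$, a set $H$ of \emph{heavy} sites, and a partition of $E\setminus F$ into \emph{clusters} of at most $k$ edges, such that:
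\begin{enumerate}
\item[(a)] $|F|\leq\eta m$ and $k|H|\leq\eta m$;
\item[(b)] for every \emph{light} (not heavy) site, all its incident edges outside $F$ lie in one cluster;
\item[(c)] every cluster is incident with at most two heavy sites;
\item[(d)] the graph $\Gamma$ on the heavy faces, in which two faces are adjacent if some cluster is incident with both, has treewidth $O(1/\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=\lceil16/\eta\rceil$, $d_0=1$, $k_i=\lceil(16cd_i/\eta)^2\rceil$, $d_{i+1}=\lceil32k_i/\eta\rceil$ and $B(\eta)=k_q$. The degrees of the sites sum to at most $4m$. So for some $i<q$, the sites with degree in $(d_i,d_{i+1}]$ have total degree at most $\eta m/4$. Put their edges in $F$. Let $k=k_i$, and let $H$ be the set of sites of degree above $d_{i+1}$. Then $k|H|\leq4mk/d_{i+1}\leq\eta m/8$.

The bipartite incidence graph between edges and sites is planar and has at most $4m$ nodes. Consider its subgraph induced by $E\setminus F$ and the sites of degree at most $d_i$. Remove at most $4cm/\sqrt{k}\leq\eta m/(4d_i)$ nodes from this subgraph, leaving components of size at most $k$. Put in $F$ every removed edge and every edge incident with a removed site, and delete these edges from the subgraph too. This adds at most $\eta m/4$ edges to $F$. Each component that still contains an edge of $G$ gives a cluster, namely the set of those edges. This proves (b).

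Contract these components in the incidence graph and keep only them and the heavy sites. We obtain a simple planar bipartite graph. If $a$ clusters have at least three heavy neighbours, Euler's formula gives $3a\leq2(a+|H|)$, so $a\leq2|H|$. Move these clusters into $F$. This adds at most $2k|H|\leq\eta m/4$ edges and gives (c).

The graph $\Gamma$ is now a minor of a planar graph. Compute breadth-first levels in each of its components. For a residue $\rho$ modulo $q$, consider the clusters whose two heavy faces lie in levels $l$ and $l+1$ with $l\equiv\rho$. For some $\rho$ these have at most $m/q\leq\eta m/16$ edges in all. Move them into $F$. Each component of the new $\Gamma$ lies within $q$ consecutive levels, which gives (d). In total $|F|\leq13\eta m/16$.
\end{proof}

We call heavy vertices \emph{hubs}. A cluster is \emph{tight} if it is incident with two heavy faces, and \emph{loose} otherwise. By (c), no tight cluster is incident with a hub. Let $V_C$ be the set of light vertices incident with the cluster $C$. By (b), these sets are disjoint.

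\section{Lower Bounds}
\label{lower}

We first show that the running time of a scheme must depend heavily on $p$. This is a direct consequence of the star reduction of \cite{AKM}.

\begin{theorem}
\label{input}
If $p$ is part of the input, DMVP in $\mathcal{P}$ is NP-hard to approximate within any constant factor, even on stars.
\end{theorem}
\begin{proof}
By the proof of \cite[Theorem 1]{AKM}, it is NP-hard to decide whether a star with $D$ explicitly listed snapshots can be covered by time $D$. Fix a positive integer $\alpha$. Append $\alpha D$ empty snapshots and one snapshot with all edges, and repeat the sequence periodically. Then $\OPT\leq D$ for a yes-instance, and $\OPT>(\alpha+1)D$ for a no-instance.
\end{proof}

In a static graph, a shortest covering walk crosses no edge more than twice. In $\mathcal{P}$, any bound on the number of crossings costs a factor of nearly $p/2$. In particular, no method that follows a walk with this property can give an approximation scheme.

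\begin{theorem}
\label{repeat}
Let $p\geq3$, $k\geq1$ and $\alpha<p/2$. There is a planar instance of period $p$ in which every covering journey that crosses each edge at most $k$ times is longer than $\alpha\,\OPT$.
\end{theorem}
\begin{proof}
Join $s$ to a vertex $s'$ by an always-present edge, and by $L$ internally disjoint paths of $L$ edges each. The $j$th edge of each path, counted from $s$, is present exactly at the times congruent to $j$ modulo $p$. Running along each path and returning by $ss'$ shows that $\OPT\leq L(L+p)$.

Take a covering journey that crosses $ss'$ at most $k$ times. Let $a_j$ and $b_j$ count its crossings of $j$th edges towards $s'$ and towards $s$, respectively. These edges form a cut together with $ss'$, so $a_j-b_j\leq k+1$. Each path has at most one unused edge, so $\sum_{j\geq2}(a_j+b_j)\geq L(L-2)$.

After a crossing counted by $b_j$ with $j\geq2$, the next crossing, if any, uses edge $j$ or $j-1$ of the same path. It therefore starts at least $p-1$ steps later. The length of the journey is thus at least
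\[
\sum_{j\geq2}\bigl(a_j+(p-1)b_j\bigr)-p\;\geq\;\tfrac p2L(L-2)-\tfrac p2(k+1)L-p,
\]
which exceeds $\alpha L(L+p)$ for large $L$.
\end{proof}

\section{Upper Bounds}
\label{upper}

Until Theorem~\ref{genus}, $G$ is planar and $O(\cdot)$ hides only absolute constants. A quantity is \emph{bounded} if it is at most a computable function of $p$ and $\gamma$, where $\gamma\leq1/2$ is the reciprocal of an integer, to be chosen of order $\varepsilon/p$. For an integer $K\geq1$, put
\[
N=(K/\gamma)^2,\qquad Q=2pKN^4/\gamma,\qquad \eta=\frac{\gamma}{p^2Q},\qquad K^+=48p^2QB(\eta)/\gamma.
\]
Let $K_0=1$ and $K_{i+1}=K_i^+$. A \emph{guess} consists of a final state $(t,\tau)$ and a value $K=K_i$ with $0\leq i<12p/\gamma$. Instances with bounded $m$ can be solved exactly by exhaustive search, so we assume that $\eta m\geq1$ for every guess.

Fix a guess and apply Lemma~\ref{decomp} with its $\eta$. The set $T$ of \emph{terminals} consists of $s$, $t$, the hubs, and the endpoints of the edges in $F$. Thus $|T|\leq5\eta m$. Let $\pi\in\Z^E$ be the unit flow along a fixed path from $s$ to $t$ in $G$. Let $X$ be the set of vectors in $\{0,\dots,Q\}^A$ that vanish on $A_e$ for all $e\in F$.

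\begin{definition}
A \emph{sketch} is a vector $x\in X$ together with a map $\theta$ from the faces to $\Z_Q$, such that:
\begin{enumerate}
\item[(S1)] $\nabla\theta(e)\equiv\net_e(x)-\pi(e)\pmod Q$ for all $e\notin F$;
\item[(S2)] $\partial_vx\equiv0\pmod Q$ for all $v\notin T$;
\item[(S3)] $x$ anchors every vertex to $T$.
\end{enumerate}
For an edge or light vertex $o$, let $h_o(x)=\ell_o(x)\,[\ell_o(x)>K]$. The \emph{overload} $h(x)$ is the sum of all the $h_o(x)$.
\end{definition}

Our relaxation ranges over probability distributions $\mu$ on sketches and vectors $y\in\Real_{\geq0}^A$. Writing $\bar x=\Ex_\mu x$, it is
\begin{equation}
\label{lp}
\text{minimize }\|\bar x\|+\|y\|\quad\text{subject to}\quad\partial(\bar x+y)=b,\qquad\Ex_\mu h(x)\leq\gamma m.
\end{equation}
The vector $y$ carries the flow on $F$, as well as the large flows that Theorem~\ref{repeat} shows to be necessary.

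\begin{lemma}
\label{relax}
For each guess, one can compute $\bar x$ and $y$ for an optimal solution of \eqref{lp}, or detect infeasibility, in time $f(p,\gamma)n^{O(1)}$. For some guess, the optimum is at most $\OPT$.
\end{lemma}
\begin{proof}
The \emph{variables} of a cluster $C$ are the values of $x$ on $A_e$ for $e\in C$, and the values of $\theta$ on the faces incident with $C$. By (b), two clusters share only values on heavy faces. The functions $x$ and $h(x)$ are sums of terms that each depend on one cluster.

Each constraint of a sketch also involves only one cluster. This is clear for (S1) and (S2). For (S3), stop the path at its first terminal. Every earlier vertex is light and has no edge in $F$, so all its edges lie in one cluster. Adjacent vertices of this kind have the same cluster.

Take a tree decomposition of $\Gamma$ of bounded width. For each cluster, attach a new bag holding its variables to a bag that contains its heavy faces. Introduce a nonnegative weight for each bag and each assignment to it, allowing for a cluster's bag only the assignments that satisfy its constraints. Require the weights of each bag to sum to one, and adjacent bags to have equal marginals on their common variables.

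Every distribution on sketches gives such weights. Conversely, sampling the bags from the root downwards, each conditioned on the variables shared with its parent, turns such weights into a distribution on sketches with these marginals. (Faces in no bag are unconstrained.) Since $\bar x$ and $\Ex h$ are linear in the weights, \eqref{lp} is a linear program of size $f(p,\gamma)n^{O(1)}$.

For the second claim, let $x^*$ count the arcs of an optimal journey, and let $(t,\tau)$ be its final state. The numbers $\ell_o(x^*)$, $o\in E\cup V$, sum to $3\,\OPT\leq6pm$. So for some $i<12p/\gamma$, those lying in $(K_i,K_{i+1}]$ sum to at most $\gamma m/2$. Take $K=K_i$.

If $a\in A_e$ with $e\notin F$ and $x^*(a)>0$, let $x(a)$ be the least positive integer congruent to $x^*(a)$ modulo $Q$. Otherwise let $x(a)=0$. Put $y=x^*-x\geq0$. Since $\dv(\net x^*-\pi)=0$, there is a $\theta$ satisfying (S1). Condition (S2) holds since $\partial x^*=b$. For (S3), follow the journey from a visit to $v$ until it first meets a terminal; it does so because it ends at $t$.

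For every edge or light vertex $o$ we have $\ell_o(x)\leq\min\{\ell_o(x^*),\,4pQB(\eta)\}$. At most $6pm/K^+$ of them have $\ell_o(x^*)>K^+$. Hence
\[
h(x)\leq\frac{\gamma m}{2}+4pQB(\eta)\,\frac{6pm}{K^+}=\gamma m.
\]
So the distribution concentrated on $(x,\theta)$, together with $y$, is feasible and has value $\OPT$.
\end{proof}

To round the relaxation, we need a bounded function whose gradient always looks like one sample minus the average of all samples. For two samples, a triangular wave in the difference of their potentials will do. The next lemma gives such a function for $N$ samples. Let $\mathbb{T}=(\Real/Q\Z)^N$. For $i\neq j$, call the set of $\Theta\in\mathbb{T}$ with $\Theta_i-\Theta_j\in(Q/N)\Z$ a \emph{wall}. We write $\avg$ for the mean of the coordinates of a vector in $\Real^N$.

\begin{lemma}[Folding lemma]
\label{fold}
There are a continuous function $U:\mathbb{T}\to[0,Q]$ and an index $J(\Theta)\in\{1,\dots,N\}$, defined off the walls, such that:
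\begin{enumerate}
\item[(i)] off the walls, $J$ is locally constant, and the derivative of $U$ in any direction $\delta\in\Real^N$ is $\delta_J-\avg\delta$;
\item[(ii)] adding the same number to all coordinates changes neither $U$ nor $J$;
\item[(iii)] if $\Theta$ is uniform on $\mathbb{T}$, then $J(\Theta)$ is uniform.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\Theta\in\Real^N$, define
\[
\psi(\Theta)=\max_j\Theta_j-\avg\Theta,\qquad U(\Theta)=\min_{\kappa\in\Z^N}\psi(\Theta-Q\kappa).
\]
Each value $\psi(\Theta-Q\kappa)$ is nonnegative and belongs to the discrete set of numbers
\[
a_{j,l}(\Theta)=\Theta_j-\avg\Theta+lQ/N,\qquad 1\leq j\leq N,\ l\in\Z.
\]
So the minimum is attained. Reducing all coordinates into $[0,Q)$ shows that $U\leq Q$. Like $\psi$, the function $U$ is Lipschitz, symmetric in the coordinates, and unchanged by adding a common number to them. It has period $Q$ in each coordinate.

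Off the walls, the numbers $a_{j,l}(\Theta)$ are pairwise distinct. Hence $U(\Theta)=a_{j,l}(\Theta)$ for exactly one pair $(j,l)$, and we set $J(\Theta)=j$. By continuity and discreteness this pair is locally constant, which proves (i). Adding $Q$ to a coordinate changes each $a_{j,l}$ by a multiple of $Q/N$, so $J$ is well defined on $\mathbb{T}$. Adding a common number changes no $a_{j,l}$, which proves (ii). Finally, the walls have measure zero, and permuting the coordinates permutes $J$ accordingly. This proves (iii).
\end{proof}

Fix now a feasible solution of \eqref{lp} of value at most $2pm$.

\begin{definition}
A \emph{draft} is a triple $(z,u,R)$, where $z\in X$, $u$ maps the faces to $[0,Q]\cap\gamma\Z$, $T\subseteq R\subseteq V$, and $z$ anchors every vertex to $R$. Its \emph{cost} at a cluster $C$ is
\[
c_C=\sum_{e\in C}\Bigl(\ell_e(z)+p\,\bigl|\net_e(\bar x-z)+\nabla u(e)\bigr|\Bigr)
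+p\sum_{v\in V_C}\Bigl(\|\partial_v(z-\bar x)\|+3\,[v\in R]\Bigr).
\]
\end{definition}

This cost is the share of $C$ in the bound that we will obtain from the repair lemma.

\begin{lemma}
\label{draft}
There is a random draft with $\Ex z=\bar x$ and $\Ex\sum_Cc_C\leq\|\bar x\|+O(p\gamma m)$.
\end{lemma}
\begin{proof}
Draw independent sketches $(x_1,\theta_1),\dots,(x_N,\theta_N)$ from $\mu$, and an independent uniform $\sigma\in\mathbb{T}$. For each face $\varphi$, put
\[
\Theta(\varphi)=(\theta_1(\varphi),\dots,\theta_N(\varphi))+\sigma.
\]
Almost surely none of these points is on a wall. Let $u(\varphi)$ be $U(\Theta(\varphi))$ rounded down to a multiple of $\gamma$.

For an edge $e\notin F$, let $\delta=\delta(e)$ be the vector with entries $\delta_j=\net_e(x_j)$, and consider the segment
\[
\Theta_e(\lambda)=\Theta(e^+)-\lambda\delta,\qquad0\leq\lambda\leq1.
\]
By (S1), $\Theta_e(1)$ is obtained from $\Theta(e^-)$ by subtracting $\pi(e)$ from every coordinate. So $U$ and $J$ take the same values at these two points. Call $e$ \emph{broken} if its segment meets a wall. Put $j(e)=J(\Theta(e^+))$, and let $z$ agree with $x_{j(e)}$ on $A_e$. Let $R$ consist of $T$ and the endpoints of the broken edges.

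Given the sketches, $\Theta_e(\lambda)$ is uniform on $\mathbb{T}$. Lemma~\ref{fold}(iii) therefore gives:
\begin{equation}
\label{law}
\text{for fixed $e$ and $\lambda$, the sketch with index $J(\Theta_e(\lambda))$ has distribution $\mu$.}
\end{equation}
In particular $\Ex z=\bar x$, so the terms $\ell_e(z)$ contribute $\|\bar x\|$ to the expected cost.

\emph{Anchoring.} Let $v\notin R$. Every edge $e$ at $v$ is outside $F$ and unbroken, so $J(\Theta(e^+))=J(\Theta(e^-))=j(e)$. Consecutive edges around $v$ share a face. Hence all edges at $v$ have the same index, which we call $j(v)$. Adjacent vertices outside $R$ have the same index. Take the path that anchors $v$ to $T$ in $x_{j(v)}$, and stop it at its first vertex of $R$. Each of its arcs leaves a state of a vertex outside $R$ with index $j(v)$. So $z$ agrees with $x_{j(v)}$ on this path, and $(z,u,R)$ is a draft.

\emph{Broken edges.} Given the sketches, $\Theta_i(e^+)-\Theta_j(e^+)$ is uniform modulo $Q$ for $i\neq j$. The conditional probability that $e$ is broken is therefore at most
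\[
\sum_{i<j}\frac{N|\delta_i-\delta_j|}{Q}\leq\frac{N^2}{Q}\sum_j\ell_e(x_j).
\]
So the expected number of broken edges is at most $N^3\|\bar x\|/Q\leq\gamma m/(KN)$. As $\eta\leq\gamma/(KN)$, we obtain
\begin{equation}
\label{roots}
\Ex|R|\leq\frac{7\gamma m}{KN}.
\end{equation}

\emph{Edge terms.} A segment that starts off the walls meets them at finitely many points. Integrating Lemma~\ref{fold}(i) along it shows that, up to a rounding error of at most $\gamma$,
\[
\net_e(\bar x-z)+\nabla u(e)=\bigl(\net_e(\bar x)-\avg\delta\bigr)+\int_0^1\bigl(\delta_{J(\Theta_e(\lambda))}-\delta_{j(e)}\bigr)\,d\lambda.
\]
The first term is the error of an average of $N$ independent samples. Split each $\delta_j$ into two parts, according to whether $\ell_e(x_j)\leq K$. The first part has variance at most $K^2$, and the second has absolute value at most $h_e(x_j)$. So the first term has expected absolute value at most
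\[
K/\sqrt N+2\,\Ex_\mu h_e=\gamma+2\,\Ex_\mu h_e.
\]
The integral vanishes unless $e$ is broken, and always $|\delta_j|\leq K+h_e(x_j)$. By \eqref{law}, its expected absolute value is at most $2K\Pr(e\text{ is broken})+2\,\Ex_\mu h_e$. Summing over the edges and using $\Ex_\mu h\leq\gamma m$ gives
\begin{equation}
\label{edges}
\Ex\sum_{e\notin F}\bigl|\net_e(\bar x-z)+\nabla u(e)\bigr|\leq8\gamma m.
\end{equation}

\emph{Vertex terms.} For a light vertex $v$, put
\[
Z_v=\sum_{e\ni v,\ e\notin F}\ell_e(x_{j(e)})\,[\ell_v(x_{j(e)})>K].
\]
By \eqref{law}, $\Ex Z_v=\Ex_\mu h_v$. Each sketch with $\ell_v(x_j)\leq K$ contributes at most $K$ to $\ell_v(z)$, so $\ell_v(z)\leq NK+Z_v$.

If $v\notin R$, then $z$ agrees with $x_{j(v)}$ on $A_e$ for all $e\ni v$. In that case either $\ell_v(z)\leq K<Q$, and (S2) forces $\partial_vz=0$, or else $\ell_v(z)=Z_v$. Thus every light vertex satisfies
\[
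\|\partial_vz\|\leq2Z_v+2NK\,[v\in R].
\]
Since $\bar x=\Ex z$, we have $\Ex\|\partial_v(z-\bar x)\|\leq2\,\Ex\|\partial_vz\|$. By \eqref{roots}, these expectations sum to at most $32\gamma m$ over the light vertices. Together with \eqref{roots} and \eqref{edges}, this proves the lemma.
\end{proof}

The cost of a draft ignores the hubs, where many small errors could add up. The next lemma balances the hubs and also removes the randomness.

\begin{lemma}
\label{select}
In time $f(p,\gamma)n^{O(1)}$ one can compute a triple $(z,u,R)$ that is a draft, except that $u$ takes values in $[-Q,2Q]$, and that satisfies
\[
\sum_Cc_C\leq\|\bar x\|+O(p\gamma m),\qquad\sum_{v\text{ a hub}}\|\partial_v(z-\bar x)\|\leq8\gamma m.
\]
\end{lemma}
\begin{proof}
A \emph{local draft} $\omega$ of a cluster $C$ specifies $z$ on the arcs of $C$, $u$ on the faces incident with $C$, and $R\cap V_C\supseteq T\cap V_C$, with the same ranges as in a draft. We require that the arcs of $C$ anchor each vertex of $V_C$ to a hub or to $R\cap V_C$. There are boundedly many local drafts, and $c_C$ depends only on $\omega$. Stopping each anchoring path at its first vertex of $R$ shows, as in Lemma~\ref{relax}, that every draft restricts to a local draft of each cluster.

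Local drafts of different clusters can disagree only on heavy faces. By dynamic programming over a tree decomposition of $\Gamma$, choose values of $u$ on the heavy faces, and local drafts of the tight clusters that agree with them, of minimum total cost. This cost is at most the expected cost of the tight clusters in Lemma~\ref{draft}.

For the loose clusters, let $z_\omega$ be the vector specified by $\omega$, extended by zeros. Solve the following linear program in variables $\xi_{C,\omega}\geq0$:
\[
\text{minimize }\sum_{C,\omega}\xi_{C,\omega}\,c_C(\omega)\quad\text{subject to}\quad
\sum_\omega\xi_{C,\omega}=1,\qquad\sum_{C,\omega}\xi_{C,\omega}\,\partial_vz_\omega=\partial_v\bar x.
\]
The first constraint is imposed for each loose cluster $C$, and the second for each hub $v$. No tight cluster is incident with a hub, so the marginals of the random draft are feasible. The optimum is therefore at most the expected cost of the loose clusters in Lemma~\ref{draft}.

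There are at most $p|H|$ equations besides the one for each cluster. So in a basic optimal solution, at most $p|H|$ clusters have more than one positive variable. For each loose cluster choose its cheapest local draft with a positive variable. This does not increase the cost. It changes the average of $z_\omega$ only on those exceptional clusters, by at most $4pkQ$ in norm for each. The total imbalance at the hubs is then at most
\[
2\cdot4pkQ\cdot p|H|\leq8p^2Q\eta m=8\gamma m.
\]

Finally, a loose cluster is incident with at most one heavy face. Add a constant to all its values of $u$, so that it agrees with the value already chosen on that face. This preserves $c_C$ and keeps $u$ in $[-Q,2Q]$. The local drafts now fit together. Set $u=0$ on any remaining faces, and include $T$ in $R$.
\end{proof}

We can now assemble the scheme.

\begin{theorem}
\label{main}
There are a computable function $f$ and a deterministic algorithm with the following property. Given $\varepsilon>0$ and an instance of single-agent DMVP in $\mathcal{P}$ with period $p$ and a planar underlying graph, the algorithm finds a covering journey of length at most $(1+\varepsilon)\OPT$ in time $f(p,\varepsilon)\,n^{O(1)}$.
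\end{theorem}
\begin{proof}
For each of the $12p^2n/\gamma$ guesses, do the following, and return the shortest journey found.
\begin{enumerate}
\item Compute the decomposition of Lemma~\ref{decomp}.
\item Solve \eqref{lp}. Discard the guess if \eqref{lp} is infeasible or its optimum exceeds $2pm$.
\item Compute $(z,u,R)$ by Lemma~\ref{select}.
\item Apply Lemma~\ref{repair} with $w=z+y$ and $r=\net(\bar x-z)+\nabla u$.
\end{enumerate}
Step 4 is valid because $\net w+r=\net(\bar x+y)+\nabla u$ has divergence $\chi_s-\chi_t$.

To bound the length, note that $\partial w-b=\partial(z-\bar x)$. The costs $c_C$ account for all terms in the bound of Lemma~\ref{repair}, except for $\|y\|$, the edges of $F$, and the vertices in no $V_C$.

On the edges of $F$, both $z$ and $\bar x$ vanish, so $|r(e)|\leq3Q$. These edges contribute at most $3Q\eta m\leq3\gamma m$ to $\|r\|$. A vertex in no $V_C$ either is a hub or has all its edges in $F$, and so it is a terminal. The hubs contribute at most $8\gamma m$ to $\|\partial w-b\|$, and the other such vertices contribute nothing. The length is therefore at most
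\[
\|y\|+\sum_Cc_C+p\bigl(3\gamma m+8\gamma m+3|T|\bigr)\leq\|\bar x\|+\|y\|+O(p\gamma m).
\]
For the guess given by Lemma~\ref{relax}, this is at most $(1+O(p\gamma))\OPT$, since $m\leq3\,\OPT$. Choose $1/\gamma$ to be a sufficiently large constant multiple of $\lceil p/\varepsilon\rceil$. The running time follows from the lemmas.
\end{proof}

The case $p=1$, combined with the argument of \cite[Theorem 11]{AKM}, gives the remaining entries of Table~\ref{results}.

\begin{corollary}
\label{bounded}
For every fixed $\varepsilon>0$, single-agent DMVP in $\mathcal{B}$ on planar graphs can be $(1+\varepsilon)\Delta$-approximated in polynomial time.
\end{corollary}
\begin{proof}
Find a $(1+\varepsilon)$-approximate covering walk of the static graph $G$ and follow it, spending at most $\Delta$ steps on each edge. The static optimum is at most $\OPT$.
\end{proof}

The rounding never uses the particular choice of $\pi$, only the fact that all sketches share it. This allows the map to have a fixed number of overpasses.

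\begin{theorem}
\label{genus}
For every fixed $g$, Theorem~\ref{main} holds for underlying graphs of orientable genus at most $g$, with $f$ depending on $g$.
\end{theorem}
\begin{proof}
Compute an embedding of minimum orientable genus \cite{Mohar}. All its faces are discs. We may assume that $m$ exceeds any prescribed computable function of $g$, $p$ and $\gamma$, so that $m\leq4\,\OPT$. The identity $\dv\nabla u=0$ still holds, and consecutive edges at a vertex still share a face. Planarity was used in only two other places.

The first is Lemma~\ref{decomp}. Graphs of genus at most $g$ on $\nu$ vertices have balanced separators of size $O(\sqrt{(g+1)\nu})$, computable from an embedding \cite{GHT}. Applying them recursively gives our separator fact, with $c$ depending on $g$. Euler's formula now gives $a\leq2|H|+4g$. This adds at most $4gB(\eta)$ further edges to $F$, which is less than $3\eta m/16$ for large $m$. Graphs of genus at most $g$ and diameter $D$ have treewidth $O((g+1)D)$ \cite{Epp00}. After contracting the earlier levels, this gives treewidth $O((g+1)q)$ for $q$ consecutive levels.

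The second is the existence of $\theta$ in Lemma~\ref{relax}. A tree--cotree decomposition \cite{Epp03} gives at most $2g$ directed cycles such that every integral circulation is an integer combination of them plus some $\nabla\theta$ with $\theta$ integral. Include in the guess the coefficients, modulo $Q$, of the circulation $\net x^*-\pi$. There are at most $Q^{2g}$ choices. Add the guessed combination of cycles to $\pi$. For the correct choice (S1) holds, and the rest of the proof is unchanged.
\end{proof}

\section{Open Problems and Discussion}
\label{open}

On planar maps, a recurrence bound $\Delta$ costs a factor of $\Delta$, while a fixed period costs only $1+\varepsilon$. The most obvious weakness of our scheme is its constant. Each step from $K_i$ to $K_{i+1}$ is doubly exponential, and there are $O(p^2/\varepsilon)$ steps. Theorem~\ref{input} leaves room for a running time of $2^{\mathrm{poly}(p,1/\varepsilon)}n^{O(1)}$.

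We do not know whether the scheme extends to all graph classes that exclude a minor, since we have no substitute for face potentials there. We also rely on the requirement that every vertex be visited, both to charge errors of size $\gamma m$ to $\OPT$ and to connect components in Lemma~\ref{repair}. The case in which only some locations are critical remains open.

Finally, DMVP was originally posed for teams that minimize the length of their longest journey. Each agent would then need its own potential, while Lemma~\ref{fold} folds only one. Whether there is an approximation scheme for two agents on periodic planar maps seems to us the natural next question.

\end{document}
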